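\documentclass{llncs}
\usepackage{amsmath,amssymb}

\let\epsilon\varepsilon
\let\phi\varphi
\def\N{\mathbb N}

\begin{document}
\title{On the sample complexity of computable predictors: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
A theorem of Ryabko says that the number of examples a computable predictor
needs to approximate a computable labelling function has no computable bound
in terms of the length of that function, however the examples are chosen.
The original proof goes through Kolmogorov complexity and data compression.
We give a direct proof, consisting of one construction and one inequality:
all possible samples take a weighted vote on each object, and the object
receives the label that loses.

The same argument raises the error level in the theorem from $0.05$ to any
constant below $1/2$, which is best possible.
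\end{abstract}

\section{Introduction}\label{sec:intro}
In pattern recognition one is shown some objects together with their labels,
and has to guess the labels of other objects. The labels are assigned by an
unknown function $\eta$, and a method of guessing, or predictor, is judged by
the number of examples it needs to make its probability of error small.

Suppose that $\eta$ is computed by a program of length $k$. A predictor that
follows the shortest program consistent with the examples reaches any fixed
accuracy and confidence with $O(k)$ examples, but it is not computable.
Ryabko \cite[Theorem~1]{rya} showed that for a computable predictor no
computable function of $k$ can serve as such a bound. This is so even when
the examples are the most helpful ones possible.

The proof in \cite{rya} first shows, using Kolmogorov complexity, that every
data compressor fails on some string of very low complexity. It then turns a
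successful predictor into a compressor, by encoding a sample, its order and
the errors of the predictor, and estimates the length of this code.

In this note we write down a difficult labelling function directly. Every
sample of bounded size is treated as a voter, whose weight doubles each time
it leads to a correct prediction, and the function always sides with the
minority. The total weight then grows too slowly for any voter to be right
very often. The proof uses no auxiliary results, and gives the error level
$0.3$ in place of $0.05$. Afterwards we determine how far this constant can
be raised.

The ingredients are not new. The weights, and the comparison of one weight
with the total, come from the Weighted Majority algorithm of Littlestone and
Warmuth \cite{lw}; greedy choices guided by such weights go back to Erd\H{o}s
and Selfridge \cite{es}. Contradicting a computable predictor at every step is
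the usual diagonal argument of sequence prediction. Legg
\cite[Theorem~6.1]{legg} applies it to the current leader of a finite pool of
predictors, so that each of them errs infinitely often. Our contribution is
the observation that Ryabko's theorem follows at once when the pool is the set
of all samples and the vote is weighted.

Another related line of work makes the no-free-lunch argument effective; see
Soloveichik \cite{sol} and Agarwal et al.\ \cite[Lemma~19]{aga}. There a
difficult labelling is shown to exist by averaging, and is then found by
simulating the learner on all labellings. This gives failure with some
probability over the sample, whereas Ryabko's theorem asserts failure on every
sample. One could close the gap with a binomial tail estimate and a union
bound over samples, as in the analysis of sample compression \cite{fw}.
The vote is a deterministic counterpart of that argument, and takes the place
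of the tail estimate, the union bound and the search together.

\section{Preliminaries}\label{sec:pre}
The setting is that of \cite{rya}. Put $\N:=\{0,1,\dots\}$, $Y:=\{0,1\}$ and
$X_t:=\{0,1\}^t$, and write $\log$ for $\log_2$. A \emph{labelling function}
is a partial recursive function $\eta$ with values in $Y$ whose domain is
$X_t$ for some $t=:t(\eta)$.

The \emph{length} $l(\eta)$ is the length of the shortest program for $\eta$
in a canonical encoding. We use only the following property of the encoding.
Since a number $k$ has about $\log k$ digits, the program obtained by writing
$k$ into a fixed text has length at most $k$ for all large $k$.
(In Section~\ref{sec:tight} we check that the result holds in every G\"odel
numbering.)

A \emph{sample} of size $n$ over $X_t$ is any tuple
$S=(x_1,y_1,\dots,x_n,y_n)$ with $x_i\in X_t$ and $y_i\in Y$. For a given $t$
it is just a binary string of length $n(t+1)$. A \emph{computable predictor}
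is an algorithm $\phi$ that, given a sample $S$ over any $X_t$ and an object
$x\in X_t$, halts and outputs a label $\phi(S,x)\in Y$.

\section{Main results}\label{sec:main}
The quantity of interest is the \emph{sample complexity}
$N(\phi,\eta,\delta,\epsilon)$. It is the least $n$ (or $\infty$, if there is
none) with the following property: for every distribution $P$ on
$X_{t(\eta)}$, if $S$ consists of $n$ objects drawn independently from $P$ and
labelled by $\eta$, then the event $P\{x:\phi(S,x)\ne\eta(x)\}>\epsilon$ has
probability at most~$\delta$.

\begin{theorem}\label{th:main}
Let $\phi$ be a computable predictor and let $\beta:\N\to\N$ be total
recursive. For every sufficiently large $k$ there is a labelling function
$\eta$ with $l(\eta)\le k$ and $t:=t(\eta)>\max_{j\le k}\beta(j)$ such that
\begin{equation}\label{eq:main}
 P\{x\in X_t:\phi(S,x)\ne\eta(x)\}>0.3
\end{equation}
for every sample $S$ over $X_t$ of size at most $t$. Here $P$ is the uniform
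distribution on $X_t$.
\end{theorem}

In particular, for $n:=t$ we have $n>\beta(l(\eta))$, and the error exceeds
$0.05$ for all $x_1,\dots,x_n\in X_t$ with labels $y_i=\eta(x_i)$. This is
exactly Theorem~1 of \cite{rya}. Its corollary is immediate as well: since
(\ref{eq:main}) holds for all samples of all sizes up to $t$, we have
$N(\phi,\eta,\delta,\epsilon)>t>\beta(k)$ whenever $\delta<1$ and
$\epsilon\le0.3$.

\begin{corollary}
For $\phi$ and $\beta$ as above, $\delta<1$ and $\epsilon\le 0.3$, all
sufficiently large $k$ satisfy
$$
 \sup_{\eta:\,l(\eta)\le k}N(\phi,\eta,\delta,\epsilon)>\beta(k).
$$
\end{corollary}

\noindent\emph{Proof of Theorem~\ref{th:main}.}
Given $k$, put $t:=11+\max_{j\le k}\beta(j)$ and $m:=2^t$. The samples over
$X_t$ of size at most $t$ are strings of length at most $t(t+1)$, so their
number $M$ satisfies $\log M<t^2+t+1<0.1m$.\footnote{For $t=11$ the last
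inequality reads $133<204.8$, and from there on each increase of $t$ by one
less than doubles $t^2+t+1$. The only other numerical fact used,
$3/2<2^{0.6}$, is equivalent to $3^5<2^8$.}

Give each of these samples weight $1$, and label the $m$ objects $x\in X_t$
in lexicographical order by the following rule.
\begin{quote}
Each sample $S$ votes for the label $\phi(S,x)$. Let $\eta(x)$ be the label
that receives the \emph{smaller} total weight ($0$ in case of a tie).
Double the weight of every sample that voted for $\eta(x)$.
\end{quote}
Leave $\eta$ undefined outside $X_t$. This description is a program for
$\eta$. It consists of the number $k$ and a fixed text, which includes
programs for $\phi$ and $\beta$. Hence $l(\eta)\le k$ for all large $k$.

At each step at most half of the total weight is doubled, so the total grows
by a factor of at most $3/2$. If $\phi(S,\cdot)$ agrees with $\eta$ on $r$
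objects, then the final weight of $S$ is $2^r$. As this cannot exceed the
final total,
$$
 2^r\le M\,(3/2)^m<2^{0.1m}\,2^{0.6m}.
$$
Thus $r<0.7m$, which is (\ref{eq:main}).
\qed

\section{On tightness of the negative result}\label{sec:tight}
The proof of the theorem is complete. It remains to ask how much the result
depends on the constant $0.3$ and on the encoding of programs.

The constant improves if the weights are changed more gently.

\begin{proposition}
Theorem~\ref{th:main} remains true if $0.3$ is replaced by any
$\epsilon<1/2$, and becomes false if it is replaced by $1/2$.
\end{proposition}
\begin{proof}
By l'H\^opital's rule, $\log_b\frac{1+b}{2}\to\frac12$ as $b\downarrow1$.
Since $1-\epsilon>1/2$, we can fix a rational $b>1$ and then an integer
$t_0\ge1$ such that
$$
 \frac{t^2+t+1}{2^t\log b}+\log_b\frac{1+b}{2}<1-\epsilon
 \qquad\text{for all } t\ge t_0 .
$$
Repeat the construction with $t_0$ in place of $11$, multiplying weights by
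$b$ instead of doubling them. The weights are rational, so we again have a
program made of $k$ and a fixed text. Each step multiplies the total weight by
at most $(1+b)/2$, whence $b^r\le M\big(\frac{1+b}{2}\big)^m$. Taking
logarithms to the base $b$ and using $\log M<t^2+t+1$, we get
$r/m<1-\epsilon$.

For the second claim, take the predictor that always outputs $y_1$ (and $0$ on
the empty sample). Whatever $\eta$ is, the error of this predictor is at most
$1/2$ on every correctly labelled sample whose first object carries a most
frequent label of $\eta$.
\qed
\end{proof}

Next, consider an arbitrary \emph{G\"odel numbering}, that is, an effective
enumeration of the partial recursive functions for which some algorithm
translates every program into a number of the same function. Let $l'(\eta)$ be
the length of the least number of $\eta$ in this enumeration.

\begin{proposition}
Theorem~\ref{th:main} holds with $l'$ in place of $l$.
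\end{proposition}
\begin{proof}
There are finitely many programs of each length, and we can translate them
all. Hence there is a strictly increasing total recursive function $h$ such
that $l(\eta)\le j$ implies $l'(\eta)\le h(j)$. Put
$\beta'(j):=\max_{i\le h(j+1)}\beta(i)$. For $k\ge h(0)$ define $j$ by
$h(j)\le k<h(j+1)$, and note that $j$ tends to infinity with $k$. For large
$k$, Theorem~\ref{th:main} applied to $\beta'$ and $j$ gives a function $\eta$
that satisfies (\ref{eq:main}) for all samples of size at most $t(\eta)$, with
$l'(\eta)\le h(j)\le k$ and $t(\eta)>\beta'(j)\ge\max_{i\le k}\beta(i)$.
\qed
\end{proof}

\end{document}
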